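\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\gambles}{\mathcal{L}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\lo}[1]{\lfloor #1\rfloor}
\newcommand{\up}[1]{\lceil #1\rceil}

\begin{document}

\title{\textbf{Information algebras in the theory of nonlinear desirability: an exact criterion for pointwise rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Casanova, Kohlas and Zaffalon proved that coherent sets of gambles form an atomistic information algebra. Their notion of coherence rests on two rules of inference, addition and positive scaling. We replace these by an arbitrary system of monotone, sign-preserving rules, each acting pointwise on finitely many gambles. We prove that the coherent sets form an information algebra on every product possibility space if and only if the rules satisfy a \emph{regrouping} inequality. The same condition is necessary and sufficient for pairwise compatibility to imply compatibility under the running intersection property. We then solve the condition in two cases. A single binary rule with neutral element $0$ that is not idempotent on gains satisfies it exactly when the rule is commutative, associative and left-continuous. For continuous, strictly increasing, odd rules, one of which has several arguments and maps onto the reals, the axioms on one space of ten points already force all rules to be linear in a common utility function. Such rules yield atomistic information algebras exactly when they define classical coherence in that utility, with scalars taken from a subsemifield of the positive reals.
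\end{abstract}

\tableofcontents

\section{Introduction and Overview}

Starting from the work of \citet{mz20} on compatibility, \citet{ckz} proved that the coherent sets of gambles on a product space form an information algebra in the sense of \citet{kohlas03}. They showed that this algebra is atomistic, and obtained the algebra of coherent lower previsions from it. \citet{kcz-a,kcz-b} later replaced groups of variables by general partitions. All these results assume that rewards are measured linearly, so that sums and positive multiples of desirable gambles are desirable.

Desirability has since been developed without this assumption. \citet{mz22} replace the conic hull by a general closure operator. They point out the link with information algebras, and show by examples that atomisticity may be lost. \citet{wheeler} studies coherence after a change of utility, and convex previsions \citep{pv03} are an older departure from the conic hull. On the algebraic side, \citet{ks07} proved that a compact consequence operator induces an information algebra if it has the interpolation and deduction properties. That result leaves open which rules for combining rewards lead to an information algebra, and we know of no earlier answer.

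This paper gives the answer for the theories generated by monotone, sign-preserving pointwise rules, which are introduced in Section~\ref{sec:des}. Theorem~\ref{th:main} in Section~\ref{sec:alg} states that such a theory yields an information algebra on every product space if and only if its rules have the regrouping property. No continuity is assumed. The information algebra theorem of \citet[Theorem~1]{ckz} is the case of addition and scaling. The criterion also holds for the other three basic closure operators of \citet[Example~2]{mz22}, for convex desirability, and for theories that are linear in no utility function. It fails for a rule as simple as taking midpoints.

The next sections make the criterion explicit. Section~\ref{sec:add} treats a single binary rule with neutral element $0$. Unless the rule is idempotent on gains, the criterion says that it is commutative, associative and left-continuous. Section~\ref{sec:lin} treats systems of continuous, strictly increasing rules, one of which has several arguments and maps onto $\R$. We assume there that the system is \emph{tight}, a condition that holds for all odd rules and cannot be omitted. The criterion then forces all rules to be linear in one utility function. For odd rules, a single axiom on a single space of ten points is enough for this conclusion. Within the same class, Section~\ref{sec:atoms} determines when the algebra is atomistic: only classical coherence survives, up to the choice of a utility function and of a semifield of scalars. For this class, therefore, the linearity that \citet{ckz} assume can be recovered from their conclusions.

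Section~\ref{sec:prev} constructs the algebra of lower previsions for continuous, strictly increasing rules with the regrouping property. Section~\ref{sec:marg} returns to arbitrary systems of rules and shows that regrouping is also the exact condition for the theorem of \citet{mz20} on the running intersection property. The one substantial result we use without proof is the additive representation theorem of \citet{debreu}.

\section{Desirability}\label{sec:des}

Let $\Omega$ be a non-empty set and $\gambles$ the space of gambles on $\Omega$, that is, of bounded real functions. Gambles and vectors are ordered pointwise, and $\gambles^+\coloneqq\{f\in\gambles:f\ge0,\ f\ne0\}$. We assume the axiom of choice.

\begin{definition}[\textbf{Rule}]
A \emph{rule} is a non-decreasing map $\rho:\R^n\to\R$, $n\ge1$, that preserves signs: $\rho(0)=0$, and $\rho(-x)<0<\rho(x)$ whenever $x\ge0$ and $x\neq0$. A \emph{system} is any set $\rules$ of rules.
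\end{definition}

Rules are applied to gambles point by point. By monotonicity the result is bounded.

\begin{definition}[\textbf{Coherent set of gambles}]
A set $D\subseteq\gambles$ is \emph{coherent} for $\rules$ if:
\begin{itemize}
\item[R1.] $\gambles^+\subseteq D$ [Gains],
\item[R2.] $0\notin D$ [Status Quo],
\item[R3.] $f\in D$, $g\in\gambles$ and $g\ge f$ imply $g\in D$ [Dominance],
\item[R4.] $\rho(f_1,\dots,f_n)\in D$ whenever $\rho\in\rules$ and $f_1,\dots,f_n\in D\cup\{0\}$ are not all $0$ [Inference].
\end{itemize}
\end{definition}

Axiom R4 allows some premises to be the status quo, since a subject is always free not to trade. For the system consisting of $x+y$ and all maps $x\mapsto\lambda x$, $\lambda>0$, we obtain the coherent sets used by \citet{walley} and \citet{ckz}. We call these \emph{classically coherent}. Addition alone, the scalings alone, and the empty system give the coherent sets of the operators $\kappa_2$, $\kappa_3$ and $\kappa_4$ of \citet{mz22}.

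A \emph{derived rule} is a function $\phi:\R^n\to\R$ given by a term built from variables, the constant $0$ and members of $\rules$. A variable is \emph{active} if it occurs in the term. If none is active, then $\phi=0$. Otherwise induction on the term shows that $\phi$ is a rule in its active variables. In particular, a non-zero derived rule is positive where all coordinates are positive, and negative where all are negative. A bold letter will denote a finite tuple of gambles, and also the set of its entries.

\begin{lemma}\label{le:ext}
The least superset of $A\subseteq\gambles$ satisfying R1, R3 and R4 is the natural extension
\[
\E(A)\coloneqq\gambles^+\cup\{h\in\gambles: h\ge\phi(\ff)\text{ for some derived rule }\phi\ne0\text{ and some }\ff\subseteq A\}.
\]
If all members of $A$ are positive at one common point, then $\E(A)$ is coherent.
\end{lemma}

\begin{proof}
By induction on terms, a set satisfying R4 is closed under non-zero derived rules. So every superset of $A$ satisfying R1, R3 and R4 contains $\E(A)$. Plainly $\E(A)$ contains $A$ and satisfies R1 and R3.

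For R4, let $h_1,\dots,h_n\in\E(A)\cup\{0\}$ be not all $0$. If they are all non-negative, then $\rho(h_1,\dots,h_n)\in\gambles^+$. Otherwise $h_i\ge\phi_i(\ff)$ for a common tuple $\ff\subseteq A$ and derived rules $\phi_i$ that are not all $0$. Then $\rho(\phi_1,\dots,\phi_n)$ is a non-zero derived rule whose value at $\ff$ lies below $\rho(h_1,\dots,h_n)$.

Under the last hypothesis, every member of $\E(A)\setminus\gambles^+$ is positive at the common point. This gives R2.
\end{proof}

Let $\Phi$ consist of the coherent sets together with $\gambles$. It is closed under intersections, so every $A\subseteq\gambles$ has a least superset $\C(A)$ in $\Phi$. By Lemma~\ref{le:ext}, $\C(A)=\E(A)$ if $0\notin\E(A)$, and $\C(A)=\gambles$ otherwise. Like every closure operator, $\C$ satisfies $\C(\C(A)\cup A')=\C(A\cup A')$.

\section{Domain-Free Information Algebra}\label{sec:alg}

A \emph{multivariate model} is a product $\Omega=\prod_{i\in I}\Omega_i$ of non-empty sets, with $I$ arbitrary. For $S\subseteq I$, let $\gambles_S$ be the space of gambles that depend only on the coordinates in $S$. For a gamble $f$, define two members of $\gambles_S$ by
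\[
\lo f_S(\omega)\coloneqq\inf_{\omega'|S=\omega|S}f(\omega'),\qquad
\up f_S(\omega)\coloneqq\sup_{\omega'|S=\omega|S}f(\omega').
\]
The operations on $\Phi$ are those of \citet{ckz}.
\begin{enumerate}
\item Combination: $D_1\cdot D_2\coloneqq\C(D_1\cup D_2)$.
\item Extraction: $\epsilon_S(D)\coloneqq\C(D\cap\gambles_S)$.
\end{enumerate}
Combination is the join of the lattice $\Phi$. It is therefore associative, commutative and idempotent, with unit $\gambles^+$ and null element $\gambles$. We call $S$ a \emph{support} of $D$ if $\epsilon_S(D)=D$. This holds whenever $D=\C(A)$ with $A\subseteq\gambles_S$.

The structure $\Phi$ is an \emph{information algebra} if, for all $S,T\subseteq I$ and $D,D_1,D_2\in\Phi$:
\begin{description}
\item[E1] $\epsilon_S(\gambles)=\gambles$,
\item[E2] $\epsilon_S(D)\cdot D=D$,
\item[E3] $\epsilon_S(\epsilon_S(D_1)\cdot D_2)=\epsilon_S(D_1)\cdot\epsilon_S(D_2)$,
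\item[E4] $\epsilon_S(\epsilon_T(D))=\epsilon_{S\cap T}(D)$,
\item[E5] $\epsilon_I(D)=D$.
\end{description}
Only one of these axioms depends on the rules.

\begin{lemma}\label{le:extr}
For every system $\rules$, every $D\in\Phi$ and every $S\subseteq I$,
\begin{equation}\label{eq:extr}
\epsilon_S(D)=\gambles^+\cup\{f\in\gambles:\lo f_S\in D\}.
\end{equation}
Axioms E1, E2, E4 and E5 hold, and $\epsilon_S$ preserves arbitrary intersections.
\end{lemma}

\begin{proof}
For $D=\gambles$ both sides of \eqref{eq:extr} equal $\gambles$, since $0\in\gambles_S$. Let $D$ be coherent. The set $D\cap\gambles_S$ is closed under non-zero derived rules. Hence $\E(D\cap\gambles_S)$ consists of $\gambles^+$ and the gambles that dominate a member of $D\cap\gambles_S$. It lies in $D$, so it is coherent and equals $\epsilon_S(D)$. As $\lo f_S$ is the largest member of $\gambles_S$ below $f$, we obtain \eqref{eq:extr}.

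This formula gives E1, E2, E5 and the statement on intersections. It also gives E4, because $\lo{\lo f_S}_T=\lo f_{S\cap T}$ and because $\lo f_S\in\gambles^+$ implies $f\in\gambles^+$.
\end{proof}

We now state the condition that corresponds to E3.

\begin{definition}[\textbf{Regrouping}]
A system has the \emph{regrouping property} if the following holds. For every derived rule $\phi$ on $\R^m\times\R^n$, with $m,n\ge1$, and every $r>0$, there are derived rules $\psi_1,\dots,\psi_k$ on $\R^n$ and $\chi$ on $\R^m\times\R^k$ such that
\begin{equation}\label{eq:reg}
\chi\Bigl(a,\ \sup_{b\in B}\psi_1(b),\ \dots,\ \sup_{b\in B}\psi_k(b)\Bigr)\ \le\ \sup_{b\in B}\phi(a,b)
\end{equation}
for all $a\in[-r,r]^m$ and all non-empty $B\subseteq[-r,r]^n$.
\end{definition}

Informally, nothing is lost if one group of premises is first condensed on its own and only then joined to the other group. Given $\chi$ and $\psi=(\psi_1,\dots,\psi_k)$, we always write
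\[
\theta(a,b)\coloneqq\chi(a,\psi(b)).
\]
Taking singletons $B$ in \eqref{eq:reg} shows that $\theta\le\phi$ on $[-r,r]^{m+n}$. Conversely, this inequality implies \eqref{eq:reg} if $k=1$ and $\chi$ is left-continuous in its last variable.

The next lemma turns E3 into inequalities between derived rules. Suprema of tuples are taken entry by entry.

\begin{lemma}\label{le:test}
Let $\Omega=\Omega_1\times\Omega_2$, and suppose that E3 holds for $S=\{1\}$. Let $\bg\subseteq\gambles_S$ and $\ff\subseteq\gambles$ be tuples whose entries are all positive at one common point. Then for every derived rule $\phi$ there are derived rules $\chi,\psi_1,\dots,\psi_k$ with
\[
\chi\bigl(\bg,\up{\psi(\ff)}_S\bigr)\le\up{\phi(\bg,\ff)}_S.
\]
\end{lemma}

\begin{proof}
If $\phi=0$, take $\chi=0$. Otherwise put $D_1\coloneqq\E(\bg)$, $D_2\coloneqq\E(\ff)$ and $h\coloneqq\up{\phi(\bg,\ff)}_S$. By Lemma~\ref{le:ext}, the sets $D_1$, $D_2$ and $D_1\cdot D_2=\E(\bg\cup\ff)$ are coherent. Moreover $h\in(D_1\cdot D_2)\cap\gambles_S$ and $\epsilon_S(D_1)=D_1$. So E3 gives
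\[
h\in D_1\cdot\epsilon_S(D_2)=\E\bigl(\bg\cup(D_2\cap\gambles_S)\bigr).
\]
Thus $h\ge\chi(\bg,h_1,\dots,h_k)$ with $h_j\in D_2\cap\gambles_S$, where we take $\chi=0$ if $h\in\gambles^+$. Likewise $h_j\ge\psi_j(\ff)$ for a derived rule $\psi_j$, possibly $0$. Since $h_j\in\gambles_S$, we have $h_j\ge\up{\psi_j(\ff)}_S$. Monotonicity of $\chi$ finishes the proof.
\end{proof}

\begin{theorem}\label{th:main}
For every system of rules $\rules$, the following are equivalent.
\begin{enumerate}
\item $\rules$ has the regrouping property.
\item $\Phi$ is an information algebra in every multivariate model.
\item E3 holds in every model with two variables.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. By Lemma~\ref{le:extr} we need only prove E3. Put
\[
A\coloneqq(D_1\cap\gambles_S)\cup D_2,\qquad G\coloneqq\C(A\cap\gambles_S).
\]
The left side of E3 is $\epsilon_S(\C(A))$ and the right side is $G$. Clearly $G\subseteq\epsilon_S(\C(A))$. For the other inclusion it suffices to show
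\begin{equation}\label{eq:claim}
\E(A)\cap\gambles_S\subseteq G.
\end{equation}
Indeed, if $0\notin\E(A)$, then $\C(A)=\E(A)$. If $0\in\E(A)$, then \eqref{eq:claim} gives $0\in G$, so $G=\gambles$.

Let $h\in\E(A)\cap\gambles_S$. We may assume $h\notin\gambles^+$. Then $h\ge\phi(\bg,\ff)$ with $\phi\ne0$, $\bg\subseteq D_1\cap\gambles_S$ and $\ff\subseteq D_2$. We may take both tuples non-empty, by placing the constant gamble $1$ in an inactive variable. Let $r>0$ bound the absolute values of all entries, and choose $\chi$ and $\psi$ for $\phi$ and $r$. At each $\omega$, apply \eqref{eq:reg} with $a=\bg(\omega)$ and $B=\{\ff(\omega'):\omega'|S=\omega|S\}$. This gives
\[
h\ge\chi(\bg,h_1,\dots,h_k),\qquad h_j\coloneqq\up{\psi_j(\ff)}_S.
\]
If $\psi_j\ne0$, then $h_j\in D_2\cap\gambles_S$. If $\psi_j=0$, then $h_j=0$, and we replace the corresponding variable of $\chi$ by the constant $0$. The derived rule that results is not $0$, because $\theta\le\phi<0$ at $(-r,\dots,-r)$. Hence $h\in\E(A\cap\gambles_S)\subseteq G$.

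$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Fix $\phi$ and $r$. Let $\Omega_2\coloneqq[-r,r]^n$, and let $\Omega_1$ be the set of pairs $(a,B)$ with $a\in[-r,r]^m$ and $\emptyset\ne B\subseteq\Omega_2$. Choose $\bg$ and $\ff$ so that
\begin{equation}\label{eq:generic}
\bg((a,B),\cdot)\text{ is constantly }a,\qquad \ff((a,B),\cdot)\text{ maps }\Omega_2\text{ onto }B.
\end{equation}
All entries are positive where $a=(r,\dots,r)$ and $B=\{(r,\dots,r)\}$. The inequality of Lemma~\ref{le:test}, evaluated at $(a,B)$, is \eqref{eq:reg}.
\end{proof}

By Lemma~\ref{le:extr}, these algebras are lattice information algebras in the terminology of \citet{ckz}. Their labeled versions arise by the general construction of \citet{kohlas03}.

Sufficiency extends to the setting of \citet{kcz-a}, where the questions form a join-semilattice of partitions of $\Omega$, here assumed to contain the finest partition. The proofs of \eqref{eq:extr} and of E1--E3 apply to any partition, and a refinement of a support is again a support. If $x\vee z$ and $y\vee z$ are conditionally independent given $z$, then $\lo{\lo f_{y\vee z}}_{x\vee z}=\lo f_z$. So \eqref{eq:extr} gives $\epsilon_{y\vee z}\circ\epsilon_{x\vee z}=\epsilon_z$, which yields their extraction axiom.

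\begin{example}\label{ex:first}
Suppose that $\rules$ contains addition and that all its rules are superadditive. Then all derived rules are superadditive, so $\phi(a,b)\ge\phi(a,0)+\phi(0,b)$. Regrouping holds with $\chi(a,y)=\phi(a,0)+y$ and $\psi(b)=\phi(0,b)$. This covers classical coherence and $\kappa_2$.

If all rules have one argument, a derived rule has at most one active variable. We can then take either $\chi(a,y)=\phi(a,0)$, or $\chi(a,y)=y$ and $\psi(b)=\phi(0,b)$. This covers $\kappa_3$ and $\kappa_4$.
\end{example}

\section{Nonlinear Addition}\label{sec:add}

Let $x\oplus y$ be the worth of receiving both $x$ and $y$, as in the joint receipt of \citet{lf91}. Any non-decreasing operation $\oplus$ on $\R$ with $x\oplus0=0\oplus x=x$ is a rule. In the next theorem, item~1 rests on the distributivity of $\oplus$ over suprema, an idea familiar from semiring valuation algebras \citep{kw08}. Item~2 shows that its hypotheses are forced.

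\begin{theorem}\label{th:oplus}
Let $\rules=\{\oplus\}$, where $\oplus$ is non-decreasing and has neutral element $0$.
\begin{enumerate}
\item If $\oplus$ is commutative, associative and left-continuous in each variable, then $\Phi$ is an information algebra in every multivariate model.
\item The converse holds if $x_0\oplus x_0>x_0$ for at least one $x_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem~\ref{th:main} in both directions.
\begin{enumerate}
\item Rearranging a term gives $\phi(a,b)=\phi(a,0)\oplus\phi(0,b)$. Take $\chi(a,y)=\phi(a,0)\oplus y$ and $\psi(b)=\phi(0,b)$.

\item In any term, set one variable to $x_0$ and the others to $0$. The value is $0$, $x_0$, or at least $x_0\oplus x_0$, according as that variable occurs never, once, or more often.

Apply regrouping to $\phi(a,b_1,b_2)\coloneqq(b_1\oplus a)\oplus b_2$, with $r\ge x_0$. On each coordinate axis $\phi$ is the identity. The inequality $\theta\le\phi$ at $x_0$ and at $-x_0$ on each axis shows that each of $a,b_1,b_2$ occurs exactly once in the term $\chi(a,\psi(b))$.

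Discard the $\psi_j$ that are unused, substitute $0$ for those that vanish, and delete zeros by neutrality. Either two of the $\psi_j$ remain, namely $b_1$ and $b_2$, or only one remains. In the first case, \eqref{eq:reg} with $a=0$ and $B=\{(0,-r),(-r,0)\}$ reads $0\le-r$, which is false. So the remaining $\psi$ is $b_1\oplus b_2$ or $b_2\oplus b_1$, and $\chi(a,y)$ is $a\oplus y$ or $y\oplus a$.

Setting $b_1=0$, and then $b_2=0$, in $\theta\le\phi$ gives
\[
\chi(a,y)\le a\oplus y\quad\text{and}\quad\chi(a,y)\le y\oplus a\qquad(a,y\in[-r,r]).
\]
Thus one of $a\oplus y$ and $y\oplus a$ lies below the other on the whole square. Exchanging $a$ and $y$ shows that they are equal. Since $r$ can be arbitrarily large, $\oplus$ is commutative.

Now $\theta\le\phi$ says that $a\oplus(b_1\oplus b_2)\le(a\oplus b_1)\oplus b_2$, and this holds for all reals. It implies its own reverse:
\[
(a\oplus b_1)\oplus b_2=b_2\oplus(b_1\oplus a)\le(b_2\oplus b_1)\oplus a=a\oplus(b_1\oplus b_2).
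\]
Finally, \eqref{eq:reg} with $B=Y\times\{0\}$ gives $a\oplus\sup Y\le\sup_{y\in Y}(a\oplus y)$ for every non-empty bounded $Y$. This is left-continuity.\qedhere
\end{enumerate}
\end{proof}

\begin{example}\label{ex:oplus}
Let $x\oplus y\coloneqq(1+x)(1+y)-1$ for $x,y\ge-1$, and $x\oplus y\coloneqq\min\{x,y\}$ otherwise. This describes compounded returns with an irreversible ruin. It is continuous, commutative and associative, so it gives information algebras.

In contrast, let $x\oplus y\coloneqq\frac12\bigl(x+y+(x^3+y^3)^{1/3}\bigr)$. Then $1\oplus(1\oplus(-1))=1$, while $1\oplus1>1.6$ and $1.6\oplus(-1)>1$. This rule is not associative, so E3 fails in some model.
\end{example}

\section{Linear Utility}\label{sec:lin}

We turn to systems with any number of rules, of any arities.

\begin{definition}[\textbf{Regular, tight and odd systems}]
A system is
\begin{enumerate}
\item \emph{regular} if its rules are continuous and strictly increasing in each variable, and some rule with at least two arguments maps onto $\R$;
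\item \emph{tight} if any two derived rules with $\phi'\le\phi$ on a cube $[-r,r]^n$ coincide on that cube;
\item \emph{odd} if $\rho(-x)=-\rho(x)$ for all its rules.
\end{enumerate}
\end{definition}

In a regular system, derived rules are continuous and strictly increasing in their active variables. In an odd system, derived rules are odd. Replacing $x$ by $-x$ then reverses any inequality between them on a cube, so odd systems are tight.

\begin{definition}[\textbf{Linear system}]
A \emph{utility function} is a continuous, strictly increasing map $u:\R\to\R$ with $u(0)=0$. A system is \emph{linear in $u$} if each of its rules satisfies $u(\rho(x))=\sum_i\lambda_iu(x_i)$ for some constants $\lambda_i>0$.
\end{definition}

In a linear system, each derived rule on $\R^n$ satisfies such an identity with a unique coefficient vector in $[0,\infty)^n$. Let $\Lambda_n$ be the set of these vectors. We say that the coefficients \emph{factor} if, for every $(\alpha,\beta)\in\Lambda_{m+n}$ with $m,n\ge1$ and $\beta\ne0$, there are numbers $c_j,t_j\ge0$, $1\le j\le k$, such that
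\begin{equation}\label{eq:factor}
c_j\beta\in\Lambda_n\text{ for all }j,\qquad(\alpha,t_1,\dots,t_k)\in\Lambda_{m+k},\qquad\sum_jt_jc_j=1.
\end{equation}

\begin{lemma}\label{le:linear}
A system that is linear in $u$ is tight. It has the regrouping property if and only if its coefficients factor.
\end{lemma}

\begin{proof}
The image of a cube $[-r,r]^n$, $r>0$, under $u$ is a neighbourhood of $0$. Two linear forms that are comparable on such a neighbourhood are equal. This proves tightness.

Let $\phi$ have coefficients $(\alpha,\beta)$. If $\beta=0$, then \eqref{eq:reg} holds with $\chi(a,y)=\phi(a,0)$. Suppose $\beta\ne0$. Given \eqref{eq:factor}, let $\psi_j$ and $\chi$ have coefficients $c_j\beta$ and $(\alpha,t_1,\dots,t_k)$. Since $u$ commutes with bounded suprema, applying $u$ shows that the two sides of \eqref{eq:reg} are equal.

Conversely, suppose that \eqref{eq:reg} holds for $r=1$, where $\psi_j$ and $\chi$ have coefficients $\beta^j$ and $(\alpha',t_1,\dots,t_k)$. From $\theta\le\phi$ we get $\alpha'=\alpha$ and $\sum_jt_j\beta^j=\beta$. Let $y$ be a small vector with $\beta\cdot y=0$. Take $a=0$ and $B=\{u^{-1}(y),u^{-1}(-y)\}$, with $u^{-1}$ applied to each coordinate. Then \eqref{eq:reg} gives $\sum_jt_j|\beta^j\cdot y|\le0$. So, when $t_j>0$, the form $\beta^j$ vanishes on the kernel of $\beta$ and equals $c_j\beta$ for some $c_j\ge0$. Putting $c_j=0$ when $t_j=0$, we obtain \eqref{eq:factor}.
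\end{proof}

\begin{example}
For convex desirability the rules are $\lambda x+(1-\lambda)y$, $0<\lambda<1$. Here $\Lambda_n$ consists of all non-negative vectors with sum at most $1$. The coefficients factor with $k=1$, $t_1=\sum_i\beta_i$ and $c_1=1/t_1$. So we obtain information algebras.

For the single rule $(x+y)/2$, all coefficients are dyadic and have sum at most $1$. Consider $\alpha=\frac14$ and $\beta=(\frac14,\frac12)$. Each $c_j$ in \eqref{eq:factor} would be dyadic and at most $\frac43$, hence smaller than $\frac43$. Also $\sum_jt_j\le\frac34$, so $\sum_jt_jc_j<1$. Thus E3 fails in some model.
\end{example}

It remains to show that linearity is forced. Call a function $\phi$ \emph{separable} if, for every division of its variables into two non-empty groups,
\[
\phi(a,b)\le\phi(a,b')\quad\text{implies}\quad\phi(a',b)\le\phi(a',b')\quad\text{for all }a'.
\]
The \emph{ten-point model} is $\Omega_1\times\Omega_2$ with $|\Omega_1|=5$ and $|\Omega_2|=2$.

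\begin{lemma}\label{le:sep}
Let $\rules$ be regular. All its derived rules are separable in each of the following cases.
\begin{enumerate}
\item $\rules$ is tight and has the regrouping property.
\item $\rules$ is odd and E3 holds in the ten-point model.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a derived rule $\phi$ and vectors $a,a',b,b'$ with $\phi(a,b)\le\phi(a,b')$. We first find $\chi$ and $\psi$ such that
\begin{gather}
\chi\bigl(a,\max\{\psi(b),\psi(b')\}\bigr)\le\phi(a,b')\le\theta(a,b'),\label{eq:s1}\\
\phi(a',b)\le\theta(a',b),\qquad\theta(a',b')\le\phi(a',b').\label{eq:s2}
\end{gather}

In case 1, apply regrouping with $r$ larger than the absolute values of all the given coordinates. By tightness, $\theta=\phi$ on the cube. The first inequality in \eqref{eq:s1} is \eqref{eq:reg} for $B=\{b,b'\}$.

In case 2, apply Lemma~\ref{le:test} to the following tuples, where $\mathbf 1$ denotes a vector of ones.
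\[
\begin{array}{c|ccccc}
\omega_1&1&2&3&4&5\\\hline
\bg(\omega_1,\cdot)&a&-a&-a'&a'&\mathbf1\\
\ff(\omega_1,1)&b&-b'&-b&b'&\mathbf1\\
\ff(\omega_1,2)&b'&-b'&-b&b'&\mathbf1
\end{array}
\]
The last column provides the common point of positivity. Since $\theta$ and $\phi$ are odd, the first four columns give the four inequalities of \eqref{eq:s1} and \eqref{eq:s2}, in that order.

Now $\theta(a,b')=\chi(a,\psi(b'))$, and $\chi$ is strictly increasing in its active variables. So \eqref{eq:s1} forces $\psi_j(b)\le\psi_j(b')$ whenever the variable receiving $\psi_j$ is active. Therefore $\theta(a',b)\le\theta(a',b')$, and \eqref{eq:s2} yields $\phi(a',b)\le\phi(a',b')$.
\end{proof}

For real functions on the same set, write $F\sim G$ if $F(x)\le F(y)\Leftrightarrow G(x)\le G(y)$ for all $x,y$. We need two classical facts.
\begin{itemize}
\item[(A)] If $n\ge3$ and $F:\R^n\to\R$ is continuous, strictly increasing in each variable and separable, then $F\sim\sum_iw_i(x_i)$ for some utility functions $w_i$.
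\item[(U)] If $v_1,v_2,w_1,w_2$ are utility functions and $v_1(x)+v_2(y)\sim w_1(x)+w_2(y)$, then $v_1=cw_1$ and $v_2=cw_2$ for some $c>0$.
\end{itemize}
Fact (A) is a special case of the additive representation theorem of \citet{debreu}, with the summands normalised to vanish at $0$; see also \citet{wakker}.

For (U), write $v_1(x)+v_2(y)=H(w_1(x)+w_2(y))$ with $H$ strictly increasing. Then $v_i=H\circ w_i$, so $H(s+t)=H(s)+H(t)$ for $s\in w_1(\R)$ and $t\in w_2(\R)$. A monotone local solution of Cauchy's equation has the form $H(t)=ct$ near $0$. The equation then makes $H(s)-cs$ locally constant on both intervals $w_i(\R)$, so it vanishes on them.

The next lemma passes from separate additive representations to a common one. It is in the spirit of the classical solution of the bisymmetry equation \citep{aczel}.

\begin{lemma}\label{le:scale}
A regular system whose derived rules are all separable is linear in some utility function.
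\end{lemma}

\begin{proof}
Let $\rho_0\in\rules$ have at least two arguments and map onto $\R$. Put $x*y\coloneqq\rho_0(x,y,\dots,y)$. By monotonicity, $s*s$ is unbounded above and below, so $*$ maps onto $\R$. By (A),
\[
(x*y)*(z*t)\sim w_1(x)+w_2(y)+w_3(z)+w_4(t).
\]
Setting $z=t=0$ gives $x*y\sim w_1(x)+w_2(y)$. Hence $w_1(x)+w_2(y)=u(x*y)$ for a strictly increasing $u:\R\to\R$ with $u(0)=0$. The range of $u$ is an interval, so $u$ is continuous.

Setting $x=y=0$ gives $w_3(z)+w_4(t)\sim z*t$. By (U), $w_3(z)+w_4(t)=c\,u(z*t)$ for some $c>0$. As $*$ is onto, it follows that
\[
u(p)+c\,u(q)\sim p*q\sim w_1(p)+w_2(q)
\]
on $\R^2$. By (U) again, $w_1$ and $w_2$ are positive multiples of $u$. So there are $\lambda,\mu>0$ with
\begin{equation}\label{eq:star}
u(x*y)=\lambda u(x)+\mu u(y).
\end{equation}

Now let $\rho\in\rules$ have $n\ge1$ arguments. Apply (A) to the following derived rule in $2n+1$ variables:
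\[
\rho(x_1*y_1,\dots,x_n*y_n)*z\sim\sum_i\bigl(v_i(x_i)+v_i'(y_i)\bigr)+w(z).
\]
Set all variables except $x_i,y_i$ to $0$. Then (U) and \eqref{eq:star} give $v_i(x_i)+v_i'(y_i)=c_iu(x_i*y_i)$ with $c_i>0$. Using \eqref{eq:star} and the surjectivity of $*$, we obtain
\begin{equation}\label{eq:compare}
\lambda u(\rho(p))+\mu u(z)\sim\sum_ic_iu(p_i)+w(z)\qquad\text{on }\R^n\times\R.
\end{equation}
Restrict this to $p=(s,\dots,s)$. By (U) there is $c'>0$ with $u(\rho(s,\dots,s))=c'\sum_ic_iu(s)$ for all $s$. For arbitrary $p$, the intermediate value theorem provides $s$ with $\rho(p)=\rho(s,\dots,s)$. Then \eqref{eq:compare} gives $\sum_ic_iu(p_i)=\sum_ic_iu(s)$. Hence $u(\rho(p))=\sum_ic'c_iu(p_i)$.
\end{proof}

\begin{theorem}\label{th:linear}
Let $\rules$ be regular.
\begin{enumerate}
\item Suppose that $\rules$ is tight. Then $\Phi$ is an information algebra in every multivariate model if and only if $\rules$ is linear in some utility function, with coefficients that factor.
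\item Suppose that $\rules$ is odd. If E3 holds in the ten-point model, then $\rules$ is linear in some utility function.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, Theorem~\ref{th:main} reduces the first condition to regrouping. Regrouping implies linearity by Lemmas~\ref{le:sep} and~\ref{le:scale}. For linear systems it is equivalent to factoring by Lemma~\ref{le:linear}. Item 2 follows from Lemmas~\ref{le:sep} and~\ref{le:scale}.
\end{proof}

For instance, the second rule of Example~\ref{ex:oplus} violates E3 already on ten points. Were it linear in some $u$, neutrality of $0$ would make both coefficients $1$, and it would be associative.

\begin{example}\label{ex:tight}
Tightness cannot be omitted from item~1, even if systems with the same coherent sets are identified. The system $\{x+y,\ \min\{x,2x\}\}$ is regular, and it has the regrouping property by Example~\ref{ex:first}. On a space of two points, the least coherent set containing $(1,-1)$ contains $(1,-2)$. In a system linear in $u$, this would require a $\lambda>0$ with $u(1)\ge\lambda u(1)$ and $u(-2)\ge\lambda u(-1)$. The first inequality gives $\lambda\le1$ and the second gives $\lambda>1$.
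\end{example}

\section{Atoms and Maximal Coherent Sets of Gambles}\label{sec:atoms}

The \emph{atoms} of $\Phi$ are the maximal coherent sets, and $\Phi$ is \emph{atomistic} if each coherent set is the intersection of the atoms above it. This is the property that lets \citet{ckz} embed their algebra into an algebra of sets of atoms. \citet[Section~2.1]{mz22} observed that it fails for $\kappa_2$, $\kappa_3$ and $\kappa_4$. We determine all regular tight systems that give atomistic information algebras.

By a \emph{semifield} we mean a non-empty set $K\subseteq(0,\infty)$ closed under sums, products and quotients. Every semifield contains the positive rationals. Let $\rules_K$ consist of addition and the maps $x\mapsto\lambda x$, $\lambda\in K$. Classical coherence is the case $K=(0,\infty)$.

\begin{theorem}\label{th:atoms}
Let $\rules$ be regular and tight. The following are equivalent.
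\begin{enumerate}
\item $\Phi$ is an atomistic information algebra in every multivariate model.
\item There are a semifield $K$ and a utility function $u$ onto $\R$ such that, on every space, the coherent sets for $\rules$ are exactly the sets $\{f\in\gambles:u\circ f\in D\}$ with $D$ coherent for $\rules_K$.
\end{enumerate}
If $\rules$ is odd, they are also equivalent to:
\begin{enumerate}
\item[3.] $\Phi$ is an atomistic information algebra in the ten-point model.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 3. Assume either 1, or 3 with $\rules$ odd. By Theorem~\ref{th:linear}, $\rules$ is linear in some $u$. Put $K\coloneqq\Lambda_1\setminus\{0\}$. This set contains $1$ and is closed under products. For $\lambda\in K$, let $x\mapsto\lambda\odot x$ be the derived rule with coefficient $\lambda$. By linearity it commutes with every rule.

Work in the ten-point model. For a coherent set $D$, define
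\[
\widehat D\coloneqq\{f\in\gambles:\lambda\odot f\in D\text{ for some }\lambda\in K\}.
\]
This set contains $D$ and satisfies R1--R3. For finitely many members of $\widehat D$, the product of their witnesses $\lambda$ is a common witness. Since $\lambda\odot\rho(f_1,\dots,f_n)=\rho(\lambda\odot f_1,\dots,\lambda\odot f_n)$, the set $\widehat D$ also satisfies R4. Hence $\widehat M=M$ for every atom $M$. Thus $\widehat D$ lies in every atom above $D$, and atomisticity gives $\widehat D=D$.

Choose a gamble $f$ such that $u\circ f$ has range $\{\delta,-\delta\}$ for some $\delta>0$. Given $\lambda\in K$, the set $D\coloneqq\E(\{\lambda\odot f\})$ is coherent by Lemma~\ref{le:ext}. We have $f\in\widehat D=D$ and $f\notin\gambles^+$. So $f\ge\mu\odot(\lambda\odot f)$ for some $\mu\in K$. The two values of $u\circ f$ force $\mu\lambda=1$. Therefore $K$ is a multiplicative group.

By regularity, $\Lambda_2$ contains a vector $(\lambda,\mu)$ with positive entries. Setting one variable to $0$ shows that $\lambda,\mu\in K$. Substituting $\lambda^{-1}\odot x$ and $\mu^{-1}\odot y$ gives $(1,1)\in\Lambda_2$. Consequently $K$ is a semifield and $\Lambda_n=(K\cup\{0\})^n$. As $2\in K$, the open interval $u(\R)$ is closed under doubling, so it equals $\R$. The map $f\mapsto u\circ f$ is now an order automorphism of $\gambles$ fixing $0$. It carries the derived rules of $\rules$ to those of $\rules_K$. This proves 2.

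Assume 2. The map $f\mapsto u\circ f$ preserves each $\gambles_S$, so it suffices to prove 1 for $\rules_K$. By Example~\ref{ex:first} we have an information algebra. Atomisticity follows as in the classical case \citep{cq12}. Let $D$ be coherent and let $f\notin D$, $f\ne0$. If $0\in\E(D\cup\{-f\})$, then $d\le\lambda f$ for some $d\in D\cup\{0\}$ and $\lambda\in K\cup\{0\}$, not both zero. The case $\lambda=0$ contradicts the coherence of $D$. If $\lambda>0$, then $f\ge d/\lambda$, so $f\in D$, again a contradiction. Hence $\E(D\cup\{-f\})$ is coherent. By Zorn's lemma it lies in an atom, and this atom contains neither $f$ nor $0$. Since such gambles $f$ exist, for example $f=-1$, the atoms above $D$ intersect in $D$.
\end{proof}

The theories in item~2 with $K=(0,\infty)$ appear in \citet[Example~1]{mz22}; compare \citet{wheeler}. If positive scaling is retained, then E3 alone singles them out, and the utility must be a power function with a separate weight for losses.

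\begin{corollary}
Let $\rules$ be regular and tight, and let it contain all maps $x\mapsto sx$, $s>0$. Then $\Phi$ is an information algebra in every multivariate model if and only if item~2 of Theorem~\ref{th:atoms} holds with $K=(0,\infty)$ and
\[
u(x)=x^p,\qquad u(-x)=-\ell x^p\qquad(x\ge0)
\]
for some $p,\ell>0$.
\end{corollary}

\begin{proof}
Sufficiency is part of Theorem~\ref{th:atoms}. Conversely, Theorem~\ref{th:linear} makes $\rules$ linear in some $u$, and we normalise $u(1)=1$. Linearity of the scalings gives $u(sx)=u(s)u(x)$ for $s>0$ and all $x$. By continuity and monotonicity, $u(s)=s^p$ with $p>0$, and $u(-s)=s^pu(-1)$. Moreover $\Lambda_1\setminus\{0\}=(0,\infty)$ is a group. Item~2 now follows as in the proof of Theorem~\ref{th:atoms}.
\end{proof}

\section{Algebras of Lower Previsions}\label{sec:prev}

The lower prevision of $D\in\Phi$ is $\sigma(D)(f)\coloneqq\sup\{\mu\in\R:f-\mu\in D\}$. It is identically $+\infty$ for $D=\gambles$. Let $\underline\Phi\coloneqq\{\sigma(D):D\in\Phi\}$, ordered pointwise, and put
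\[
D^\circ\coloneqq\{f:\sigma(D)(f)>0\}=\{f:f-\delta\in D\text{ for some }\delta>0\}.
\]
Let $\Phi^+$ be the family of those $D\in\Phi$ with $D=\gambles^+\cup D^\circ$. Its coherent members are the \emph{strictly desirable} sets.

\begin{theorem}
Suppose that $\rules$ has the regrouping property, and that its rules are continuous and strictly increasing in each variable. Then, in every multivariate model:
\begin{enumerate}
\item $\Phi^+$ is a subalgebra of $\Phi$;
\item $\underline\Phi$ is an information algebra isomorphic to $\Phi^+$. The combination of two members is the least member dominating both. The extraction of a member to $S$ is the least member dominating it on $\gambles_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $A\subseteq\gambles$ \emph{open} if every $f\in A$ satisfies $f-\delta\in A$ for some $\delta>0$. We claim that $\C(A)\in\Phi^+$ for open $A$. We may assume $\C(A)=\E(A)$. Let $h\ge\phi(f_1,\dots,f_n)$ with $\phi\ne0$ and $f_i\in A$, and choose $\delta_i>0$ with $f_i-\delta_i\in A$. The function $\phi(x)-\phi(x_1-\delta_1,\dots,x_n-\delta_n)$ is continuous and positive. It has a minimum $\eta>0$ on a cube containing the range of $(f_1,\dots,f_n)$. So $h-\eta\in\E(A)$, which proves the claim.
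\begin{enumerate}
\item The family $\Phi^+$ contains $\gambles^+$ and $\gambles$. For its members we have $D_1\cdot D_2=\C(D_1^\circ\cup D_2^\circ)$ and $\epsilon_S(D)=\C(D^\circ\cap\gambles_S)$. Both generating sets are open.
\item For any $D\in\Phi$, the set $\C(D^\circ)\in\Phi^+$ lies between $D^\circ$ and $D$, so it has the same lower prevision as $D$. Thus $\sigma$ maps $\Phi^+$ onto $\underline\Phi$. The identity $D=\gambles^+\cup D^\circ$ shows that it is an order isomorphism there. We transport the operations along $\sigma$. Combination is then the join. The description of extraction holds because $\sigma(D')\ge\sigma(D)$ on $\gambles_S$ if and only if $D^\circ\cap\gambles_S\subseteq D'$.\qedhere
\end{enumerate}
\end{proof}

\section{The Marginal Problem}\label{sec:marg}

Let $D_1,\dots,D_n$ be coherent sets with supports $S_1,\dots,S_n$. They are \emph{compatible} if some coherent $D$ has $\epsilon_{S_i}(D)=D_i$ for all $i$. They are \emph{pairwise compatible} if $\epsilon_{S_i\cap S_j}(D_i)=\epsilon_{S_i\cap S_j}(D_j)$ for all $i,j$. The running intersection property is the following condition.
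\begin{description}
\item[RIP] For each $i<n$ there is $j>i$ with $S_i\cap(S_{i+1}\cup\dots\cup S_n)\subseteq S_j$.
\end{description}
For classical coherence, \citet{mz20} proved that pairwise compatibility suffices for compatibility under RIP. \citet{ckz} derived this from the axioms of information algebras. For pointwise rules, it holds under no weaker condition.

\begin{theorem}
For every system of rules $\rules$, the following are equivalent.
\begin{enumerate}
\item $\rules$ has the regrouping property.
\item In every multivariate model, finitely many pairwise compatible coherent sets whose supports satisfy RIP are compatible.
\item In every model with three variables, any two pairwise compatible coherent sets with $D_1\cdot D_2\ne\gambles$ are compatible.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. By Theorem~\ref{th:main}, $\Phi$ is an information algebra, and we recall the usual argument. We show by induction on $n$ that $\epsilon_{S_i}(D_1\cdots D_n)=D_i$ for all $i$. By E1 the combination is then coherent. The case $n=1$ is trivial.

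For $n>1$, the set $D'\coloneqq D_2\cdots D_n$ has support $T\coloneqq S_2\cup\dots\cup S_n$, and its extractions are $D_2,\dots,D_n$ by induction. By RIP, $R\coloneqq S_1\cap T$ equals $S_1\cap S_j$ for some $j>1$. Hence $\epsilon_R(D')=\epsilon_R(D_j)=\epsilon_R(D_1)$. Axioms E2--E4 now give
\[
\epsilon_{S_1}(D_1\cdot D')=D_1\cdot\epsilon_R(D')=D_1,\qquad
\epsilon_T(D_1\cdot D')=\epsilon_R(D_1)\cdot D'=D'.
\]
Extracting from the second identity to $S_2,\dots,S_n$ completes the induction.

$2\Rightarrow3$. Any two supports satisfy RIP.

$3\Rightarrow1$. Fix $r>0$ and a derived rule $\phi$, which we may assume non-zero. Take $\Omega_1$, $\Omega_2$, $\bg$ and $\ff$ as in \eqref{eq:generic}, and add a third variable with $\Omega_3=\{0,1\}$. Let $\bg'$ equal $\bg$ where $\omega_3=0$, and $\mathbf1$ where $\omega_3=1$. Define
\[
D_2\coloneqq\E(\ff),\qquad A\coloneqq D_2\cap\gambles_{\{1\}},\qquad D_1\coloneqq\E(\bg'\cup A).
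\]
Both sets lie in $\E(\bg'\cup\ff)$, which is coherent by Lemma~\ref{le:ext}. So they are coherent and $D_1\cdot D_2\ne\gambles$. The set $D_1$ has support $\{1,3\}$, and $D_2$ has support $\{1,2\}$.

Let $h\in D_1\cap\gambles_{\{1\}}$ with $h\notin\gambles^+$. Then $h\ge\chi(\bg',\hh)$ for some derived rule $\chi\ne0$ and some $\hh\subseteq A$. Neither $h$ nor $\hh$ depends on $\omega_3$. Evaluating at $\omega_3=1$ therefore gives $h\ge\chi(\mathbf1,\hh)$, and the latter gamble belongs to $D_2$. It follows that $D_1\cap\gambles_{\{1\}}=A$. So $D_1$ and $D_2$ are pairwise compatible.

By 3, they are the extractions of a coherent set $D$. This set contains $\bg'$ and $\ff$. Hence
\[
\up{\phi(\bg',\ff)}_{\{1,3\}}\in D\cap\gambles_{\{1,3\}}\subseteq D_1.
\]
The displayed gamble thus dominates $\chi(\bg',h_1,\dots,h_k)$ for some derived rule $\chi$, possibly $0$, and some $h_j\in A$. As in Lemma~\ref{le:test}, $h_j\ge\up{\psi_j(\ff)}_{\{1\}}$ for derived rules $\psi_j$. Evaluating at $\omega_1=(a,B)$ and $\omega_3=0$ gives \eqref{eq:reg}.
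\end{proof}

\section{Outlook}

Regrouping is an exact criterion for all systems of monotone, sign-preserving pointwise rules. We have solved it explicitly for linear systems and under the hypotheses of Theorems~\ref{th:oplus} and~\ref{th:linear}. Example~\ref{ex:tight} shows that regular systems which are not tight include further solutions, and we do not classify these.

Two other questions remain. The closure operators of \citet{mz22} need not be generated by pointwise rules, and our criterion does not apply to those that are not. Also, for lower previsions we have proved only that regrouping is sufficient. Since lower previsions ignore the boundary of a set of gambles, the exact condition for them may be an approximate form of \eqref{eq:reg}.

\end{document}
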